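# The Price-of-Fair-Sharing under Group-Strategyproofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider who elicits users' values before deciding whom to serve faces two threats from coalitions. A coalition may leave if it pays more than its own service cost, and it may misreport its values. We ask how much of the cost of a *covering integer program (CIP)* can be recovered by a mechanism that prevents both, that is, one that has the *core property* and is *group-strategyproof*. Earlier polynomial lower bounds apply only to mechanisms with cross-monotonic cost-shares. We show that, over all mechanisms, the worst-case price-of-fair-sharing is exactly the column sparsity Δ. Redundant coverage is essential to this answer. For unit-cost set cover the price lies between Δ/2 and (Δ+1)/2, and so beats every cross-monotonic scheme. When users need up to M facilities each, it rises to Δ − Θ(Δ/M). The lower bounds combine a structural lemma on indifferent users with instances built from a nilpotent group.

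## 1 Introduction

The core property asks that no group of users pay more than it would cost to serve that group alone. The *price-of-fair-sharing* is the ratio of the service cost to the revenue collected under this constraint. Motivated by shared LoRaWAN networks, Aarts, Dentes, Wu and Shmoys [1] bounded this price for CIPs using knapsack-cover inequalities. If each facility reaches at most Δ users, their bound is O(log Δ). When the provider must also elicit private values in a group-strategyproof way, their bound becomes 2Δ.

Is this exponential loss caused by the incentive requirement, or only by the method used to meet it? The method is cross-monotonicity, and Immorlica, Mahdian and Mirrokni [4] showed that cross-monotonic cost-shares lose a factor Δ on set cover. Their bound is quoted in [1] as a limit on all group-strategyproof mechanisms. However, cross-monotonicity is not necessary for group-strategyproofness, and other mechanisms can recover strictly more [5].

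Our main result is that every group-strategyproof mechanism with the core property loses a factor Δ on CIPs, in the worst case. The proof assumes no monotonicity, symmetry or tie-breaking rule, and it permits free riders. A simple mechanism attains Δ, which also shows that the factor 2Δ of [1] is not tight.

The same statement is false for unit-cost set cover, the class on which the bound of [4] is proved. There we determine the price to within an additive 1/2, and it is about Δ/2. The full factor Δ appears as users need more and more facilities at once, which is the feature of LoRaWAN that led to CIPs in the first place. We also show that bounded row sparsity does not rescue the provider: the price is Θ(√Δ) even for unit-cost vertex cover.

## 2 Covering programs and redundant coverage

We use the notation of [1]. There is a set $\mathcal U$ of $m$ users and a set $\mathcal F$ of facilities. Facility $i$ costs $c_i>0$ and contributes $a_{ij}\ge0$ to user $j$, whose requirement is $r_j>0$. The cost of serving $J\subseteq\mathcal U$ is

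$$c^*_J=\min\Big\{\sum_{i\in X}c_i \;:\; X\subseteq \mathcal F,\ \sum_{i\in X}a_{ij}\ge r_j\ \ \forall j\in J\Big\}.$$

We assume that $\mathcal U$ can be served. Facility $i$ *reaches* user $j$ if $a_{ij}>0$. The column sparsity $\Delta$ is the largest number of users reached by one facility. The row sparsity $\Gamma$ is the largest number of facilities that reach one user.

An *$M$-cover instance* has unit costs, contributions in $\{0,1\}$, and integer requirements of at most $M$. It models identical gateways and links, where a user may need up to $M$ gateways in range. The case $M=1$ is unit-cost set cover.

## 3 Mechanism-design fundamentals

A *mechanism* maps bids $b\in\mathbb R_{\ge0}^{\mathcal U}$ to a served set $Q(b)$ and payments $\xi_j(b)$. We require $0\le \xi_j(b)\le b_j$, and $\xi_j(b)=0$ for $j\notin Q(b)$. A user with value $v_j$ has utility $v_j-\xi_j(b)$ if served, and $0$ otherwise. We write $U_j(b)$ for this utility when $v_j=b_j$.

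A mechanism is *group-strategyproof* if no coalition can change its bids from the true values so that every member is at least as well off and some member is strictly better off. Members may keep their true bids. This is the standard notion, as in [4,5,7].

We call a mechanism *fair* if it satisfies two conditions:

- **Core property:** $\sum_{j\in J}\xi_j(b)\le c_J^*$ for all $b$ and all $J\subseteq Q(b)$.
- **Consumer sovereignty:** whatever the others bid, each user has a bid that gets her served.

The second condition excludes the mechanism that serves nobody. A mechanism has *price-of-fair-sharing* at most $\rho$ if $c^*_{Q(b)}\le\rho\sum_j\xi_j(b)$ for all $b$.

We use one standard fact. In a group-strategyproof mechanism, fix the bids of all users but $j$. Then all bids that get $j$ served lead to the same payment, since otherwise she could gain by switching to the cheaper bid. If the mechanism is fair, this payment is at most $c^*_{\{j\}}$, so every bid above $c^*_{\{j\}}$ is served.

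Moulin and Shenker [7] obtain group-strategyproof mechanisms from *cross-monotonic* cost-shares, in which a user's share never rises when more users are served. The mechanisms of Li *et al.* [6] and of [1] are of this type. Immorlica, Mahdian and Mirrokni [4] derive cross-monotonicity from group-strategyproofness only under further hypotheses, such as a particular tie-breaking rule or exact budget balance.

Pountourakis and Vidali [9] characterize all group-strategyproof mechanisms. Using this characterization, Immorlica and Pountourakis [5] recover the full cost of edge cover, without the core property. They also give a set cover instance on which no group-strategyproof mechanism recovers more than 18/19 of the cost. If a deviation counts only when every member strictly gains, then a logarithmic factor is attainable for set cover [8].

For fair group-strategyproof mechanisms, the best earlier lower bound we know is the $\Omega(\log\Delta)$ imposed by the core property alone. Where between $\log\Delta$ and $2\Delta$ does the truth lie?

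## 4 Indifferent users help everyone at once

Suppose a set $D$ of users can help user $j$ by bidding one way, and can help user $j'$ by bidding another way. We show that $D$ can then help both at once. The lemma is related to the first condition in the characterization of [9]. We prove it directly because we need a version in which the bids of $D$ are capped.

**Lemma 1.** *Fix a group-strategyproof mechanism, a set $D\subseteq\mathcal U$, caps $\kappa_i\ge0$ for $i\in D$, and bids $b_{-D}$ of the other users. Let $\mathcal B=\prod_{i\in D}[0,\kappa_i]$. There is $b_D^*\in\mathcal B$ such that*

$$U_j(b^*_D,b_{-D})\ge U_j(b_D,b_{-D})\qquad\forall j\notin D,\ \forall b_D\in\mathcal B.$$

*Proof of Lemma 1.* We use induction on $|D|$, over all mechanisms and user sets. The case $D=\emptyset$ is trivial.

Pick $i\in D$. For each vector $b_{-i}$, let $\tau(b_{-i})$ be the payment of $i$ if some bid in $[0,\kappa_i]$ gets her served, and let it be $0$ otherwise. Then $\tau(b_{-i})\in[0,\kappa_i]$. If this number is her true value, every bid in $[0,\kappa_i]$ gives her utility zero. Group-strategyproofness for the coalition $\{i,j\}$ therefore gives

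$$U_j(\tau(b_{-i}),b_{-i})\ge U_j(b_i,b_{-i})\qquad\forall j\ne i,\ \forall b_i\in[0,\kappa_i].\tag{1}$$

Define a reduced mechanism on $\mathcal U\setminus\{i\}$ by entering the bid $\tau(b_{-i})$ on behalf of $i$. We claim that it is group-strategyproof. Suppose that, at true values $v_{-i}$, a coalition $J$ profits by moving to $b_{-i}$. Put $s=\tau(b_{-i})$, and consider the original mechanism at true values $(s,v_{-i})$. By (1), each member of $J$ has at most her truthful utility in the reduced mechanism. Moving to $(s,b_{-i})$ gives $J$ the same outcome as its deviation in the reduced mechanism. So $J$ profits in the original mechanism, a contradiction.

Apply the induction hypothesis to the reduced mechanism and $D\setminus\{i\}$. Complete the resulting bids with the corresponding value of $\tau$. By (1), this vector has the required property. $\square$

## 5 Fair mechanisms and column sparsity

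Our main technical result is a lower bound that grows with the redundancy $M$.

**Theorem 1.** *For all integers $\Delta\ge2$ and $M\ge1$, and every $\epsilon>0$, there is an $M$-cover instance with column sparsity $\Delta$ on which every fair group-strategyproof mechanism has price-of-fair-sharing at least*

$$\frac{M}{M+1}\,\Delta-\epsilon .$$

Letting $M$ grow answers our question.

**Corollary 1.** *Over CIPs with column sparsity $\Delta\ge2$, the worst-case price-of-fair-sharing of the best fair group-strategyproof mechanism is exactly $\Delta$. For every $\epsilon>0$, the price $(1+\epsilon)\Delta$ is attainable in polynomial time.*

For the upper bound, offer each user $j$ the fixed price $c^*_{\{j\}}/\Delta$. Fixed prices are group-strategyproof. The union of the users' individual optimal solutions costs at most $\Delta$ times the revenue. If $X$ is optimal for $J$, then

$$\sum_{j\in J}c^*_{\{j\}}\le\sum_{j\in J}\ \sum_{i\in X:\,a_{ij}>0}c_i\le\Delta\, c_J^*,$$

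which gives the core property. For polynomial time, use a $(1+\epsilon)$-approximate minimum knapsack solution for each user [3], and charge its cost divided by $(1+\epsilon)\Delta$. As in [1], each user is treated in isolation. The factor 2 there comes only from the knapsack subroutine.

The lower bound also survives a relaxation of fairness. Suppose coalitions may be charged up to $\sigma$ times their cost. Multiplying all bids by $\sigma$ before running the mechanism, and dividing all payments by $\sigma$, makes it fair. Hence its worst-case price is at least $\Delta/\sigma$.

The proof of Theorem 1 uses three sets of users. The set $L$ is large and expensive to serve. A small set $D$ can complete any one user of $L$ to a cheap coalition, called a block. The core property makes some members of that block pay little, but the mechanism might always put the burden on the member from $L$. A set $R$ of decoys prevents this by making all members of the block look alike. Lemma 1 then lets us help many users of $L$ at once. The difficulty is to keep $L\cup R$ expensive, and for this we use a non-commutative group.

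*Proof of Theorem 1.* Let $k=\Delta^M$ and $[k]=\{1,\dots,k\}$. Fix a real $\theta>M/\Delta$ and a prime $p>k$, both to be chosen at the end.

**The group.** Let $V=\mathbb F_p^2$. The vectors $e_u=(1,u)$, for $u\in[k]$, are pairwise linearly independent. An element $g$ of $G$ has coordinates $g_x\in V$ for $x\in[k]$, and $g_{xy}\in V\otimes V$ for $x<y$. Multiplication is

$$(gh)_x=g_x+h_x,\qquad (gh)_{xy}=g_{xy}+h_{xy}+g_x\otimes h_y .$$

By bilinearity this is a finite group. Its identity $1$ has all coordinates zero. Let $G_x$ be the subgroup in which only the coordinate $g_x$ may be nonzero. We identify $G_x$ with $V$ inside tensor products.

Put $K_{ux}=\mathbb F_p e_u$ for $x\ne u$, and $K_{uu}=\{0\}$. Define the subgroups

$$H_u=\{g:\ g_x\in K_{ux}\ \ \forall x,\quad g_{xy}\in K_{ux}\otimes K_{uy}\ \ \forall x<y\}.$$

They have three properties.

- **(a)** $H_u\cap H_v=\{1\}$ for $u\ne v$. Indeed, $e_u,e_v$ are independent, and so are $e_u\otimes e_u$ and $e_v\otimes e_v$.
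- **(b)** $G_x\cap H_x=\{1\}$, and $|G_x\cap H_u|=p$ for $u\ne x$.
- **(c)** If $y<z$ and $g\in H_yH_z$, then $g_{yz}=0$. Indeed, for $h\in H_y$ and $h'\in H_z$ we have $h_{yz}=h'_{yz}=0$ and $h_y=0$.

**The instance.** The users are the pairs $\langle g,u\rangle=(gH_u,u)$, and we call $u$ the user's *position*. Each $g\in G$ defines a *block*

$$B_g=\{\langle g,u\rangle:u\in[k]\}.$$

A block has one user in each position. By (a), two users share at most one block. If $\langle g,y\rangle$ and $\langle g',z\rangle$ share a block, then $gH_y\cap g'H_z\neq\emptyset$, so $g^{-1}g'\in H_yH_z$. By (c),

$$(g^{-1}g')_{yz}=0\quad\text{whenever } y<z \text{ and }\langle g,y\rangle,\langle g',z\rangle\text{ share a block}.\tag{2}$$

Identify the positions with the grid $[\Delta]^M$. For each block and each axis-parallel line of the grid, create a unit-cost facility. It contributes 1 to each of the block's $\Delta$ users on that line. Every user has requirement $M$.

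The column sparsity is $\Delta$, and two users share at most one facility. Each user lies on $M$ lines of each of her blocks. Hence

$$c^*_{\{j\}}=M,\qquad c^*_{B_g}\le Mk/\Delta .$$

**Finding users who pay little.** Fix a fair group-strategyproof mechanism with price at most $\rho$. For $g\in G$, define bids $b^g$ as follows:

- The users of $B_g$ bid $M+1$.
- The users $\langle gt,y\rangle$, for $y\in[k]$ and $t\in G_y\setminus\{1\}$, bid $\theta$. By (b), they lie outside $B_g$.
- All other users bid $0$.

All of $B_g$ is served, and by the core property it pays at most $Mk/\Delta$ in total. Call the pair $(g,x)$ *good* if $\langle g,x\rangle$ pays less than $\theta$ at $b^g$. For every $g$, at least $\delta k$ positions are good, where

$$\delta=1-\frac{M}{\Delta\theta}>0 .$$

By averaging, there are a position $x$ and a coset $g_0G_x$ such that $(g_0s,x)$ is good for at least $\delta p^2$ elements $s\in G_x$. Define

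$$\begin{aligned}
L&=\{\langle g_0s,x\rangle: s\in G_x\},\\
D&=\{\langle g_0s,y\rangle: s\in G_x,\ y\ne x\},\\
R&=\{\langle g_0st,y\rangle: s\in G_x,\ y\ne x,\ t\in G_y\setminus\{1\}\}.
\end{aligned}$$

By (b), $|L|=p^2$ and $|D|=(k-1)p$. The three sets are disjoint. For $D$ and $R$, this holds because the coordinate $g_y$ is constant on each coset $gH_y$.

**The set $L\cup R$ is expensive.** We claim that

$$c_S^*\ge\frac{M^2}{M+1}\,|S|\qquad\forall S\subseteq L\cup R.\tag{3}$$

Users in the same position share no block, so no two users of $L$ do. Consider two users $\langle g_0st,y\rangle$ and $\langle g_0s't',z\rangle$ of $R$ with $y<z$. We have

$$(t^{-1}s^{-1}s't')_{yz}=-\,t\otimes t'\ne0,$$

so by (2) they share no block either.

Next, suppose $\langle g_0st,y\rangle\in R$ shares a block with $\langle g_0s',x\rangle\in L$. The coordinate in (2) is $-t\otimes(s'-s)$ if $y<x$, and $(s-s')\otimes t$ if $x<y$. In both cases $s'=s$. So each user of $R$ shares a block with at most one user of $L$.

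Now let $f$ facilities serve $S$. No facility reaches two users of $R$, so $f\ge M|S\cap R|$. Each facility reaches at most two users of $S$, and at most $|S\cap R|$ facilities reach two. Counting incidences gives

$$M|S|\le f+|S\cap R|\le f+f/M,$$

which is (3).

**Helping all good users at once.** Let the users of $L$ bid $\theta$, and let the users outside $L\cup D\cup R$ bid $0$. Apply Lemma 1 to $D\cup R$, with cap $M+1$ on $D$ and cap $\theta$ on $R$. Let $b^*$ be the resulting full bid vector.

Take a good pair $(g_0s,x)$ and put $j=\langle g_0s,x\rangle$. In $b^{g_0s}$, lower the bid of $j$ from $M+1$ to $\theta$. Now all of $L$ bids $\theta$, the bids on $D\cup R$ respect the caps, and everyone else bids $0$. User $j$ has positive utility at these bids, since she could obtain a price below $\theta$ by bidding $M+1$. By Lemma 1, $U_j(b^*)>0$, so $j$ is served at $b^*$.

Thus $S=Q(b^*)\cap(L\cup R)$ has at least $\delta p^2$ users. No user pays more than her bid, so the revenue at $b^*$ is at most $\theta|S|+(M+1)kp$. By (3), and since $c^*_{Q(b^*)}\ge c_S^*$,

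$$\rho\ \ge\ \frac{M^2/(M+1)}{\theta+(M+1)k/(\delta p)} .$$

Choose $\theta$ close to $M/\Delta$, and then choose $p$ large. The right-hand side approaches $\Delta M/(M+1)$. $\square$

## 6 A small instance with row sparsity two

The instances of Theorem 1 are very large and have large row sparsity. Without incentives, the price-of-fair-sharing is at most $\Gamma$ [1,2], so one might hope for a bound in terms of $\Gamma$ here too. There is none. We use the configuration of a matching with attached stars that [4] uses against cross-monotonic shares. Lemma 1 takes the place of cross-monotonicity.

**Theorem 2.** *For each integer $t\ge2$ there is a unit-cost set cover instance with $\Gamma=2$, $\Delta<3t^2$ and $O(t^4)$ users on which every fair group-strategyproof mechanism has price-of-fair-sharing at least $t/2$.*

*Proof of Theorem 2.* Let $N=t^2$. The facilities are the vertices of a complete graph on $2N+t-1$ vertices, and the users are its edges. Label the vertices uniformly at random as $w_1,\dots,w_N$, $w'_1,\dots,w'_N$, and a set $Z$ of size $t-1$.

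Let $L$ be the matching $\{w_iw_i':i\le N\}$. Let $D$ be the set of edges between $\{w_1,\dots,w_N\}$ and $Z$. In the bid vector $b^i$, the edges of $L$ and the edges from $w_i$ to $Z$ bid 2, and all others bid 0.

The $t$ edges at $w_i$ that bid 2 are all served, and together they pay at most 1. Permuting the labels of their other endpoints does not change $b^i$. So $w_iw_i'$ pays at most $1/t$ in expectation at $b^i$. Fix a labeling for which these $N$ payments sum to at most $N/t=t$.

Apply Lemma 1 to $D$ with caps 2, while $L$ bids 2 and the remaining users bid 0. At the resulting bids, each $w_iw_i'$ is served and pays no more than at $b^i$. The served edges of $D$ are covered by $Z$, so they pay at most $t-1$. The revenue is less than $2t$, while serving $L$ costs $t^2$. $\square$

The order $\sqrt\Delta$ is optimal for unit-cost vertex cover. The cross-monotonic shares of [4] charge each edge the reciprocal of the larger of its endpoints' degrees in the served graph. The shares at any vertex sum to at most 1, which gives the core property. The edges at a vertex of degree at least $\sqrt\Delta$ pay at least $1/\sqrt\Delta$ in total. Any edge with no such endpoint pays at least $1/\sqrt\Delta$ by itself. Each edge is counted at most twice, so the price is at most $2\sqrt\Delta$.

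## 7 Matchings when redundancy is low

The factor $M/(M+1)$ in Theorem 1 reflects a real advantage for the provider.

**Theorem 3.** *On $M$-cover instances, Algorithm 1 is a fair group-strategyproof mechanism. It runs in polynomial time and has price-of-fair-sharing at most*

$$\rho=\Delta-\frac{\Delta-1}{2M}.$$

Together with Theorem 1, this places the optimal price for $M$-cover instances at $\Delta-\Theta(\Delta/M)$. For unit-cost set cover it lies in $[\Delta/2,(\Delta+1)/2]$, whereas cross-monotonic shares cannot beat $\Delta$ [4].

The idea of pricing by a lexicographically chosen maximum matching is due to Immorlica and Pountourakis [5], who used it for edge cover. What we add is a pair of prices that gives the core property for any $\Delta$ and $M$. We include the incentive proof for completeness.

Number the users $1,\dots,m$, and call two users *adjacent* if some facility reaches both. Let $\mu=1-1/(2M)$, so that $\rho=1+(\Delta-1)\mu$. User $j$ has a low price $\ell_j=\mu r_j/\rho$ and a high price $h_j=r_j/\rho$.

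> **Algorithm 1: A two-price matching mechanism**
>
> 1. Let $A(b)=\{j:b_j\ge\ell_j\}$. Give $j\in A(b)$ weight $1+2^{-j}$ if $b_j>\ell_j$, and weight $1$ otherwise.
> 2. Find a matching of adjacent users in $A(b)$ whose set of matched users has maximum weight. Break ties by any fixed rule.
> 3. Serve each matched user $j$ at price $\ell_j$.
> 4. Serve each unmatched user $j$ with $b_j\ge h_j$ at price $h_j$.

*Proof of Theorem 3.* Step 2 is a maximum-weight matching computation, and any bid of at least $h_j$ is served. It remains to check the core property, cost recovery and incentives.

For the core property, note that unmatched users of $A(b)$ are pairwise non-adjacent. So each facility reaches at most one user who pays her high price. Let $J\subseteq Q(b)$, and let $X$ be optimal for $J$. Each $j\in J$ is reached by at least $r_j$ facilities of $X$. Hence

$$\sum_{j\in J}\xi_j\le\sum_{i\in X}\ \sum_{j\in J:\,a_{ij}=1}\frac{\xi_j}{r_j}\le |X|\,\frac{1+(\Delta-1)\mu}{\rho}=c_J^* .$$

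For cost recovery, a matched pair $j,j'$ can be served by at most $r_j+r_{j'}-1\le\mu(r_j+r_{j'})$ facilities. This is $\rho$ times what the pair pays. An unmatched served user needs $r_j=\rho h_j$ facilities. The union of these facilities costs at most $\rho$ times the revenue.

For incentives, suppose a coalition moves from true values $v$ to bids $b$, no member loses, and member $i$ strictly gains. Let $P$ and $P'$ be the matchings chosen at $v$ and at $b$.

Every user $j$ matched in $P'$ has $v_j\ge\ell_j$, because she either bids truthfully or has nonnegative utility. So $P'$ lies within $A(v)$. Truthful bidding gives $i$ at least $\max\{0,v_i-h_i\}$, and it gives her the best possible utility if she is matched. Thus $i$ is matched in $P'$ but not in $P$, and $v_i>\ell_i$.

Follow the alternating path of $P\triangle P'$ that starts at $i$. It cannot be augmenting for $P$, so it ends at a user $j$ who is matched in $P$ but not in $P'$. Switching $P$ along this path replaces $j$ by $i$ among the matched users. Since $P$ has maximum weight, we get $v_j>\ell_j$ and $j<i$.

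User $j$ is therefore strictly worse off at $b$. She is not in the coalition, so $b_j=v_j$. Switching $P'$ along the same path replaces $i$ by $j$. This gives a matching within $A(b)$ of strictly larger weight, a contradiction. $\square$

Some finer questions remain. For $M\ge2$, the savings below $\Delta$ in Theorems 1 and 3 differ by a constant factor. For weighted set cover, we place the optimal price only between $\Delta/2$ and $\Delta$. Finally, our hard instances are not geometric, and contributions that decay with distance may allow fair group-strategyproof mechanisms to do much better.
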